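# The Length of Backup Routes in Strategically Formed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game of Meirom, Mannor and Orda, each Autonomous System pays for its links and for the lengths of two link-disjoint routes to the other players. We ask how much longer these routes are than a shortest path, assuming that both routes are required to all players and carry equal weight. With $N$ players and link prices at most $c$, where $c\ge1$, the mean excess in every pairwise-stable network is $O(1+(c^2/N)^{1/3})$ hops. It is thus bounded by an absolute constant once $N\ge c^2$, although the mean distance may be of order $\sqrt c$. The proof shows that every stable network has a root player through which traffic can be routed with a mean additive loss obeying the same bound. For $\sqrt c\le N\le c/K$, with $K$ an absolute constant, the bound for the root is tight and the mean excess of the routes can reach $\Omega(c^{3/4}/\sqrt N)$. The exact order of the excess in that range remains open.

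## I. Introduction

An Autonomous System (AS) that must survive a link failure needs a second route to each destination, and that route should not be much longer than the first. In the Internet no planner enforces this. Routes consist of links that pairs of ASs have agreed to build for their own benefit.

Network formation games describe such agreements. In the game of Fabrikant et al. [3], a player pays for its links and for its distances to the others. Corbo and Parkes [4] studied the bilateral version under pairwise stability [5]. Its price of anarchy is $\Theta(\min\{\sqrt c,N/\sqrt c\})$ for link prices $1\le c\le N^2$ [4], [6], and stronger forms of cooperation can reduce it [7]. Robustness has been modeled through link deletion by an adversary [8], [9] and through connectivity objectives [10].

Meirom, Mannor and Orda [1], [2] put the backup route itself into the cost function, in a game with major and minor players. They bound the length of each route at equilibrium by $2+2c$. They obtain smaller bounds when monetary transfers are allowed and the major players are sufficiently numerous or important.

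To our knowledge, the *difference* between these routes and a shortest path has not been studied at equilibrium. Small distances do not control it: in a 2-edge-connected graph of diameter $\Delta$, the best pair of link-disjoint paths can have length of order $\Delta^2$ [11]. Since equilibria can have diameter of order $\sqrt c$, one might expect the difference to grow with $c$. We show that in large networks, on average, it does not.

We work in the game of [1] with symmetric reliability requirements and equally weighted routes. Put $\kappa=(c^2/N)^{1/3}$. The contributions are the following.

- In every pairwise-stable network, with or without monetary transfers, the two routes exceed the shortest path by $O(1+\kappa)$ hops on average. As $N/c^2\to\infty$, the excess is below an absolute constant for almost all pairs (Theorem 10).
- Every such network has a *root*, a player through which traffic can be routed at a mean loss of $O(1+\kappa)$ hops (Theorem 7). No major players are needed. For shortest paths, this also holds in the game of [4] (Proposition 8).
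- For $\sqrt c\le N\le c/K$, with $K$ an absolute constant, some pairwise-stable networks have mean loss $\Omega(\kappa)$ for every choice of root. If links can only be added, this range extends to $N\le c^2/K$ (Proposition 13).
- For $\sqrt c\le N\le c/K$, some pairwise-stable networks have mean excess $\Omega(c^{3/4}/\sqrt N)$. A size condition is therefore necessary for a constant bound (Proposition 14).

Cores that attract many shortest paths are known in hyperbolic graphs [12], and core-periphery equilibria arise under other utilities [13]. Our starting point is the lemma of [1] that two distant players cannot both have large subtrees behind them. We combine this idea with Landau's argument that a tournament has a king [14], and with classical exchange properties of minimum-cost flows [15], [16].

Section II presents the model. Section III proves the upper bounds, and Section IV constructs poor equilibria. Section V concludes. The required facts about flows are proved in the Appendix.

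## II. Model

There are $N\ge3$ players, who are the nodes of a simple graph. A *major* player $z$ has weight $w_z=A>1$ and pays $c_A$ per link. A *minor* player has weight $w_z=1$ and pays $c_B$. Let $c\ge1$ be an upper bound on both prices. Our upper bounds use only that all weights are at least $1$ and all prices are at most $c$.

Throughout, $K$ denotes a sufficiently large absolute constant, which may differ between statements. Constants in $O(\cdot)$ are absolute, and $y_+=\max\{y,0\}$.

### A. Basic model

Let $d(x,z)$ be the ordinary hop distance. Let $D(x,z)$ be the least total length of two link-disjoint paths between $x$ and $z$, with $D(x,x)=0$.

**Definition 1.** The cost of a player $x$ of type $\beta\in\{A,B\}$ is
$$C(x)=c_\beta\deg(x)+\tfrac12\sum_z w_zD(x,z).$$
The second term is its *distance cost*. Each missing route incurs a prohibitive penalty. The *bare* cost is obtained by replacing $D/2$ with $d$. The social costs $\mathcal S$ and $\mathcal S^{(bare)}$ are the sums of the respective costs over all players.

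This is the survivable game of [1] with $\tau=1$ and $\delta=1$. A network is *pairwise-stable* if removing any link raises the cost of each of its ends, and adding any link raises the cost of at least one of its ends. We need only a weaker property.

**Definition 2.** A network is *saturated* if it is 2-edge-connected and, for any two non-adjacent players, a link between them would lower the distance cost of at least one of them by at most $c$.

For equal prices this is the bilateral add equilibrium of [7], applied to the present cost function. Every pairwise-stable network is saturated. In particular, it is connected and has no bridge, since otherwise two non-adjacent players on opposite sides would both avoid a penalty by linking.

**Definition 3.** The *detour* of a pair is
$$\varepsilon(x,z)=D(x,z)-2d(x,z).$$
A probability distribution $\mu$ on the players is *admissible* if $\mu(z)\le w_z/N$ for all $z$. A *random pair* consists of independent players $x,z$, each drawn from an admissible distribution.

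Each route of an optimal pair has length at most $d(x,z)+\varepsilon(x,z)$. Both the uniform distribution and the distribution proportional to the weights are admissible.

### B. Utility transfer

With monetary transfers, a link is formed whenever it lowers the sum of the costs of its ends [1]. At equilibrium the network is again 2-edge-connected, and the two savings from an absent link total at most $2c$. Hence these equilibria are saturated too.

## III. Static analysis

We first find a player who has little to gain from any additional link (Section III-A). We then show that most traffic can be routed through this player at little loss (Section III-B), and deduce the bound on detours (Section III-C). Except in Proposition 8, the network is assumed to be saturated.

### A. The root player

Let $\ell_z(u,v)$ be the least total length of two link-disjoint paths, one from $u$ to $z$ and one from $v$ to $z$. Thus $\ell_z(u,u)=D(u,z)$ and $\ell_z(u,z)=d(u,z)$. Define
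$$g_z(u,v)=D(u,z)-\ell_z(u,v).$$
This is what $u$ would save toward $z$ if one of its routes could start at $v$. It may be negative, and $g_z(u,u)=0$. The next lemma is proved in the Appendix.

**Lemma 4.** *In every 2-edge-connected graph the following hold.*

a) $g_z(a,u)+g_z(a,v)\ge D(a,z)-\ell_z(u,v)$. *Equivalently,* $g_z(u,v)\le g_z(u,a)+g_z(a,v)$.

b) $g_z(u,v)\ge d(u,z)-d(v,z)$.

c) $\ell_z(u,v)\le\ell_y(u,v)+D(y,z)$. *In particular, $D$ obeys the triangle inequality.*

d) *If $uv$ is a link, and some shortest path from $a$ to $z$ does not traverse it from $v$ to $u$, then* $g_z(a,v)\ge g_z(a,u)-1$.

e) *If $b$ lies on a shortest path from $a$ to $z$, then* $D(b,z)\le D(a,z)$.

f) *Adding an absent link $uv$ lowers $D(u,z)$ by exactly* $(g_z(u,v)-1)_+$.

Say that $u$ *refuses* $v$ if
$$\sum_z w_z\,(g_z(u,v)-2)_+\le 2c.$$
Subtracting $2$ rather than $1$ lets us treat adjacent players as well. Every player refuses itself.

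**Lemma 5.** *Of any two players, one refuses the other. Moreover, there is a player $r$ such that $\rho(v,z):=(g_z(r,v)-4)_+$ satisfies*
$$\sum_z w_z\,\rho(v,z)\le4c\qquad\text{for every }v.\tag{1}$$

*Proof.* For non-adjacent players, the first assertion follows from saturation and Lemma 4(f). Let $uv$ be a link, and let $y\ne v$ be another neighbor of $u$.

No shortest path from $v$ steps from $y$ to $u$. Lemma 4(d) therefore gives
$$g_z(v,y)\ge g_z(v,u)-1\quad\text{for all }z.\tag{2}$$
Now suppose that $g_z(u,v)\ge2$. Since $g_z(u,u)=0$, Lemma 4(d) shows that every shortest path from $u$ to $z$ begins with $uv$. Applying Lemma 4(d) to the link $uy$ gives $g_z(u,y)\le1$. By Lemma 4(a),
$$g_z(y,v)\ge g_z(u,v)-1\quad\text{whenever }g_z(u,v)\ge2.\tag{3}$$

If $y$ and $v$ are non-adjacent, saturation for this pair, together with (2) and (3), shows that one of $u,v$ refuses the other. If they are adjacent, no shortest path from $u$ uses the link $yv$. Whenever $g_z(u,v)\ge2$ we then have $g_z(u,v)\le g_z(u,y)+1\le2$, so $u$ refuses $v$.

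Following Landau [14], choose $r$ to refuse as many players as possible. For every $v$ there is a $u$ such that $r$ refuses $u$ and $u$ refuses $v$. Otherwise $v$ would refuse every player that $r$ refuses, and itself in addition. Lemma 4(a) now gives (1). ∎

Fix such a player $r$ and call it the *root*. By (1), for every admissible $\mu$ and every $v$,
$$\mathbb E_{z\sim\mu}\,\rho(v,z)\le4c/N.\tag{4}$$

We also need a bound on the distances from the root. Its first part is the usual shortcut argument [1], [4].

**Lemma 6.** *Every player $x$ has $d(r,x)\le8\sqrt c$ and $D(r,x)\le60\sqrt c$.*

*Proof.* Let $\Delta=\max_x d(r,x)$, and take $x$ attaining the maximum. If $z$ is $j$ steps from $x$ on a shortest path to $r$, then $g_z(r,x)\ge\Delta-2j$ by Lemma 4(b). Summing in (1) gives $(\Delta-4)_+^2/4\le4c$. Hence $\Delta\le8\sqrt c$.

Now let $x$ be arbitrary, and let $P$ be a shortest path from $x$ to $r$. Call a walk *legal* if it never traverses a link of $P$ toward $r$. A legal walk from $x$ to $r$ exists. Otherwise, the set of nodes legally reachable from $x$ would meet $P$ in an initial segment, and a single link would leave this set.

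Let $q_0=x,\dots,q_k=r$ be a shortest legal walk. Lemma 4(d) gives $g_r(x,q_i)\le i$. Consequently $k\ge D(x,r)-\Delta$ and, by Lemma 4(b),
$$D(q_i,r)=\ell_r(x,q_i)+g_r(q_i,x)\ge D(x,r)-i-\Delta.$$

We claim that $\ell_{q_i}(r,x)\le5\Delta+2$. Let $\lambda(y)$ be the length of a shortest legal walk from $x$ to $y$. Then $\lambda(q_j)=j$, and $\lambda$ changes by at most one across a link outside $P$.

Starting at $q_i$, follow $q_i,q_{i+1},\dots$ until a node of $P$ is reached or $\Delta+1$ steps have been made. In the latter case, continue by a shortest path to the node set of $P$, which takes at most $\Delta$ steps. This walk uses no link of $P$, and all its nodes after the first have $\lambda>i$.

The same construction along $q_i,q_{i-1},\dots$ gives a walk whose nodes after the first have $\lambda<i$. The two walks are therefore link-disjoint. Extend along $P$ to $x$ the one that ends nearer to $x$, and extend the other to $r$. The total length is at most $2(2\Delta+1)+\Delta$, as claimed.

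It follows that $\rho(x,q_i)\ge D(x,r)-6\Delta-6-i$. Summing in (1) gives $(D(x,r)-6\Delta-6)_+^2/2\le4c$, and the second bound follows. ∎

### B. Routing through the root

The losses from routing one path, or a pair of paths, through $r$ are
$$s(x,z)=d(x,r)+d(r,z)-d(x,z),\qquad S(x,z)=D(x,r)+D(r,z)-D(x,z).$$
Put $\sigma=\max\{s,S/2\}$.

A route that beats the root by $\sigma$ hops yields about $\sigma$ nodes, each of which would save the root about $\sigma$ hops toward *both* endpoints. By (1), one node can do this for only about $(c/\sigma)^2$ pairs. As there are $N$ nodes, about $Nc^2/\sigma^3$ pairs can beat the root by that much. The next proof makes this count precise.

**Theorem 7.** *In a saturated network, a random pair satisfies*
$$\Pr[\sigma(x,z)\ge t]\le K(\kappa/t)^3\qquad\text{for all }t\ge40.$$
*In particular, $s$ and $S$ have mean $O(1+\kappa)$.*

*Proof.* Fix $x,z$ with $\sigma=\sigma(x,z)\ge40$. We show that
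$$\rho(x,z)+\rho(z,x)\ge\frac\sigma8\qquad\text{or}\qquad\sum_v\rho(v,x)\rho(v,z)\ge\frac{\sigma^3}{320}.\tag{5}$$
If $g_z(r,x)\ge\sigma/4$ or $g_x(r,z)\ge\sigma/4$, the first alternative holds. Assume that both are smaller than $\sigma/4$, and write
$$F(v)=g_x(r,v)+g_z(r,v),\qquad\phi(v)=\min\{g_x(r,v),g_z(r,v)\}.$$

*Step 1: some path from $x$ to $z$ has $F\ge\sigma$ at every node.* On a shortest path, $F\ge s(x,z)$ by Lemma 4(b). Next let $P,Q$ be an optimal pair of link-disjoint paths. For $v\in P$ and $v'\in Q$, splitting the paths at these nodes gives $\ell_x(v,v')+\ell_z(v,v')\le D(x,z)$. Lemma 4(a) then gives $F(v)+F(v')\ge S(x,z)$. Hence $F\ge S(x,z)/2$ throughout $P$ or throughout $Q$.

*Step 2: some node has $\phi\ge\sigma/2-1$.* Lemma 4(d) implies that, for every destination $y$,
$$g_y(r,v)\ge g_y(r,u)-1\quad\text{if $uv$ is a link and }d(r,v)\ge d(r,u).\tag{6}$$
Along the path of Step 1, $g_z(r,\cdot)$ starts below $\sigma/4$ and ends above $3\sigma/4$. So there are consecutive nodes $u,v$ with $g_z(r,u)<\sigma/2\le g_z(r,v)$, and then $g_x(r,u)>\sigma/2$. By (6), whichever of $u,v$ is farther from $r$ has $\phi\ge\sigma/2-1$. In a tie, either will do.

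*Step 3: $\phi$ takes many large values.* Let $a$ be an integer in $[\sigma/4,\sigma/2-1]$. The set $U=\{v:\phi(v)\ge a\}$ is nonempty and contains none of $r,x,z$. Fix shortest paths from $r$ to $x$ and from $r$ to $z$.

If one of them meets $U$, it later leaves $U$ by a link directed away from $r$. By (6), the outer end of that link has $\phi=a-1$. If neither meets $U$, take any link leaving $U$. It lies on neither path, so Lemma 4(d) gives the same conclusion.

There are at least $\sigma/4-2\ge\sigma/5$ choices of $a$. They give distinct nodes $v$, each with $\rho(v,x),\rho(v,z)\ge\sigma/4-5\ge\sigma/8$. This proves (5).

*Step 4: averaging.* Lemma 6 gives $\sigma^2\le3600c$. Hence (5) implies
$$\sigma^3\le28800\,c\,\big(\rho(x,z)+\rho(z,x)\big)+320\sum_v\rho(v,x)\rho(v,z)$$
whenever $\sigma\ge40$. By (4) and independence, the right side has expectation at most
$$28800c\cdot\frac{8c}N+320N\Big(\frac{4c}N\Big)^2=O(\kappa^3).$$
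Markov's inequality gives the tail bound, and integration gives the mean. ∎

The same argument applies without reliability requirements, and thus to the game of [4].

**Proposition 8.** *Under the bare cost, every pairwise-stable network has a player $r$ such that a random pair satisfies $\Pr[s(x,z)\ge t]\le K(\kappa/t)^3$ for all $t\ge40$.*

*Proof.* Redefine $g_z(u,v)=d(u,z)-d(v,z)$. The triangle inequality for $g$ and parts (b) and (d) of Lemma 4 are immediate. A new link $uv$ lowers $d(u,z)$ by $(g_z(u,v)-1)_+$, and adjacent players refuse each other. Hence (1) and the first bound of Lemma 6 follow as before. Now repeat the proof of Theorem 7 with $\sigma=s$. ∎

### C. The length of backup routes

By Theorem 7, it remains to bound the detour between a typical player and the root. If two players at the same depth both have a long backup route, each could use the other's shortest path instead. This can fail because their shortest paths merge. We show that the long backup route is then inherited by the merging point. Two such steps lead to a node that lies on the root's own shortest path to the destination, where Lemma 4(e) gives a contradiction.

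**Lemma 9.** *For every admissible $\mu$ and every $t\ge800$,*
$$\mu\{x:\varepsilon(x,r)\ge t\}\le K(\kappa/t)^{3/2}.$$

*Proof.* Let $X=\{x:\varepsilon(x,r)\ge t\}$, $p=\mu(X)$ and $\eta=t/10$. Suppose that $p>M(\kappa/t)^{3/2}$, where $M$ is a sufficiently large absolute constant.

*Step 1: estimates.* Since $X$ is nonempty, Lemma 6 gives $t\le60\sqrt c$. Since $p\le1$, we have $Nt^3\ge c^2$, and so $\sqrt{Nt}\ge c/t\ge\sqrt c/60$. Thus
$$p>\frac{Mc\sqrt{Nt}}{Nt^2}\ge\frac{Mc^{3/2}}{60Nt^2}.$$
Put $J=140\sqrt c/t\ge1$. For large $M$, this estimate and Theorem 7 give
$$\frac p{4J}\ge\frac{100c}{N\eta},\qquad(\mu\times\mu)\{S\ge\eta\}\le\frac{p^2}{100}.\tag{7}$$

*Step 2: bands.* Discard from $X$ every $x$ with $\mu\{z:S(x,z)\ge\eta\}>p/10$. By (7), this removes mass at most $p/10$.

Partition the remaining players into *bands* according to $\lfloor d(x,r)/\eta\rfloor$. By Lemma 6 there are at most $80\sqrt c/t+1\le J$ bands. Discard each band of mass below $p/(4J)$. The union $Y$ of the retained bands has mass at least $p/2$.

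Fix a breadth-first search tree rooted at $r$. For a retained band $B$, let $b_B$ be its lowest common ancestor. Every $z\in B$ has $g_z(r,b_B)\ge d(r,b_B)$ by Lemma 4(b). Hence (4) and (7) give
$$d(r,b_B)\le4+\frac{4c}{N\mu(B)}\le\eta.\tag{8}$$

*Step 3: two refusals.* The lowest common ancestor of a nonempty set is the lowest common ancestor of two of its members, possibly equal. Let $b$ be the lowest common ancestor of $Y$. Choose retained bands $B,B'$ such that $u=b_B$ and $u'=b_{B'}$ have lowest common ancestor $b$. By Lemma 5, we may name them so that $u$ refuses $u'$. Likewise, choose $x,x'\in B$ with lowest common ancestor $u$, named so that $x$ refuses $x'$.

The destinations $z$ with $g_z(x,x')\ge\eta$ have mass at most $2c/(N(\eta-2))\le p/100$. The same holds for $g_z(u,u')$. Since $\mu(Y)\ge p/2$, some $z\in Y$ satisfies
$$S(x,z)<\eta,\qquad g_z(x,x')<\eta,\qquad g_z(u,u')<\eta.$$

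The tree paths from $x$ and $x'$ to $u$ are link-disjoint, and $d(x',r)\le d(x,r)+\eta$. By Lemma 4(c),
$$D(x,z)<\eta+\ell_z(x,x')\le2\eta+2d(x,r)+D(u,z).$$
The tree paths from $u$ and $u'$ to $b$ are also link-disjoint, and $b$ is an ancestor of $z$. By (8) and Lemma 4(c), (e),
$$D(u,z)<\eta+\ell_z(u,u')\le3\eta+D(b,z)\le3\eta+D(r,z).$$
On the other hand, $S(x,z)<\eta$ means that $D(x,z)>D(x,r)+D(r,z)-\eta$. Together these inequalities give $\varepsilon(x,r)<6\eta<t$, contradicting $x\in X$. ∎

**Theorem 10.** *In every saturated network, and hence in every equilibrium of the game of Definition 1 with or without transfers, a random pair satisfies*
$$\Pr[\varepsilon(x,z)\ge t]\le\frac{Kc}{\sqrt{N}\,t^{3/2}}\qquad\text{for all }t\ge K,$$
*and*
$$\mathbb E\,\varepsilon(x,z)=O\Big(1+(c^2/N)^{1/3}\Big).$$

*Proof.* The triangle inequality for $D$ gives
$$\varepsilon(x,z)\le\varepsilon(x,r)+\varepsilon(z,r)+2s(x,z).$$
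If $\varepsilon(x,z)\ge t$, one of the three terms is at least $t/3$. For $t\ge2400$, Lemma 9 and Theorem 7 bound the probability by $O((\kappa/t)^{3/2}+(\kappa/t)^3)$. The second term is at most the first when $t\ge\kappa$, and the claimed bound is trivial when $t<\kappa$. Integrating the tail from $\max\{2400,\kappa\}$ gives the mean. ∎

In terms of social cost, the backup routes of a large equilibrium network add at most a constant multiple of the optimum, however inefficient its shortest paths are.

**Corollary 11.** *Let $\mathcal S^{(bare)}_{optimal}$ be the least bare social cost. Every saturated network $G$ satisfies*
$$\mathcal S(G)-\mathcal S^{(bare)}(G)=O(1+\kappa)\cdot\mathcal S^{(bare)}_{optimal}.$$

*Proof.* Let $W=\sum_z w_z$. Draw $x$ uniformly and $z$ with probability $w_z/W$. The left side equals $\frac12NW\,\mathbb E\,\varepsilon(x,z)$, while $\mathcal S^{(bare)}_{optimal}\ge(N-1)W$. ∎

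## IV. Poor equilibria

In this section all players are minor, the link price is $c$, and pairs are drawn uniformly.

### A. Long routes with short detours

Theorem 10 does not come from short distances. To see this, we double the long lines in the poor equilibrium of [1].

**Example 12.** Let $c\ge16$ and $k=\lfloor\sqrt c/4\rfloor$. A *ladder* consists of paths $o,a_1,\dots,a_k$ and $o,b_1,\dots,b_k$, together with the rungs $a_ib_i$. Take ladders that share only $o$, enough of them that $N\ge3c$. A player at depth $i\ge1$ has $D(\cdot,o)=2i+1$. So the mean distance is $\Theta(\sqrt c)$, while players in different ladders have detour exactly $2$.

The network is pairwise-stable. Removing a path link or a last rung creates a bridge. Removing any other rung increases $D(\cdot,o)$ for both its ends, and so raises their distance costs by at least $(N-2k)/2>c$. Finally, let $u$ be no deeper than $v$. Then $g_z(u,v)\le1$ for $z=o$ and for all $z$ outside their ladders. A link $uv$ thus saves $u$ at most $\frac12\cdot4k(4k+2)<c$.

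### B. Networks without a good root

Let $L\ge4$ be even. A *cable* is a sequence of layers numbered $0,\dots,L$, with every node of a layer linked to every node of the next. Layers $0$ and $L$ are single nodes, called *ports*. There are two kinds of cable.

- In a *thin* cable, even layers have one node and odd layers have at least two. There are no further links.
- In a *thick* cable, every inner layer is a clique of at least two nodes.

Given $N\ge2m^2L$, take $m$ ports and join every two by their own cable, all of one kind. Start with the smallest permitted layers. Distribute the remaining players evenly among the cables, placing them in layer $1$.

With thin cables, every link has an end of degree two. Removing a link then creates a bridge, so no player wishes to do it.

Let $p(u)$ be a nearest port to $u$, and put $h(u)=d(u,p(u))$. Assign each port to one of its cables. Call two players *far* if their cables have no common port. All but $O(N/m)$ players are far from any given player.

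**Proposition 13.** *If $\sqrt c\le N\le c^2/K$, there is a saturated network in which every player $r$ satisfies*
$$\mathbb E\,[d(x,r)+d(r,z)-d(x,z)]\ge\kappa/K.$$
*If also $N\le c/K$, the network can be chosen pairwise-stable.*

*Proof.* Following the layers shows that $D(u,p(u))\le2h(u)+2$ for thin cables and $D(u,p(u))\le2h(u)+1$ for thick ones. Distinct ports have $D=2L$. Thus all values of $D$ are $O(L)$.

Let $\theta(z)\ge2h(z)$ be the least total length of two link-disjoint paths from $z$ to the set of ports. For thin cables, $D(z,p(z))\le\theta(z)+2$. For thick cables, $D(z,p(z))=\theta(z)$, because both equal $3$ when $h(z)=1$ and $2h(z)$ otherwise.

Consider non-adjacent $u,v$ with $h(u)\le h(v)$, and let $z$ be far from both. On a path from $u$ or $v$ to $z$, the first and last ports are distinct. Hence
$$\ell_z(u,v)\ge h(u)+h(v)+2L+\theta(z).$$
Also $D(u,z)\le D(u,p(u))+2L+D(z,p(z))$. So $g_z(u,v)\le1$ for thick cables and $g_z(u,v)\le4$ for thin ones. By Lemma 4(f), a link $uv$ saves $u$ only $O(NL/m)$ in the thick case and $O(N+NL/m)$ in the thin case.

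For a small absolute constant $\gamma>0$, set
$$L=2\lfloor\gamma\kappa\rfloor,\qquad m=\Big\lfloor\sqrt{N/(2L)}\Big\rfloor.$$
The hypotheses give $K^{1/3}\le\kappa\le N$. By choosing first $\gamma$ small and then $K$ large, we make both $m$ and $L$ exceed any required constant. Moreover, $NL/m=O(\gamma^{3/2}c)$. The thick network is therefore saturated, and the thin network is pairwise-stable when $N\le c/K$.

Far players $x,z$ have $d(x,z)=h(x)+L+h(z)$. For any $r$, the players $x,z,r$ are pairwise far with probability $1-O(1/m)$, and then the loss is $L+2h(r)\ge L$. ∎

### C. Networks with long detours

Long detours arise when the cables compete with a fast network to which each port has only one link.

**Proposition 14.** *If $\sqrt c\le N\le c/K$, there is a pairwise-stable network with*
$$\mathbb E\,\varepsilon(x,z)\ge\frac{c^{3/4}}{K\sqrt N}.$$

*Proof.* Use thin cables, but reserve $m+1$ players for a hub that is joined to each port by a *spoke* of length two. Every link still has an end of degree two. Assign the middle node of each spoke to a cable of its port, and assign the hub to any cable. All values of $D$ are still $O(L)$.

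Let $h(u)\le h(v)$. Let $z$ be far from both and lie in layer $1$, adjacent to the port $q$. Any other port lies with $q$ on a cycle of length $L+4$, formed by two spokes and a path through a cable. Since $D(q,z)=4$, we get
$$D(u,z)\le2h(u)+L+10.$$
This also holds if $u$ is the hub or the middle of a spoke, as $u$ then lies on such a cycle.

Now take link-disjoint paths from $u$ and $v$ to $z$. They need at least $h(u)$ and $h(v)$ steps to reach their first ports. One of them avoids the spoke link at $q$, and its first port is not $q$. After its last port other than $q$, that path must follow a cable for at least $L-1$ steps. Hence
$$\ell_z(u,v)\ge h(u)+h(v)+L-1,\tag{9}$$
and $g_z(u,v)\le11$.

There are $O(m^2L)$ destinations outside layer $1$, and $O(N/m)$ that are not far from both players. A link $uv$ therefore saves $u$ only $O(N+m^2L^2+NL/m)$. Set
$$L=2\Big\lfloor\gamma c^{3/4}/\sqrt N\Big\rfloor,\qquad m=\Big\lfloor(N/(2L))^{1/3}\Big\rfloor.$$
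The hypotheses give $\sqrt K\le c^{3/4}/\sqrt N\le N$. So $m$ and $L$ again exceed any required constant for small $\gamma$ and large $K$. The saving is $O(N+N^{2/3}L^{4/3})=O(c/K+\gamma^{4/3}c)$, which is below $c$. Thus the network is pairwise-stable.

With probability $1-O(1/m)$, the players $x,z$ are far and both lie in layer $1$. Then $d(x,z)\le6$, while (9) with $u=v=x$ gives $D(x,z)\ge L+1$. Their detour is at least $L-11$. ∎

At $N=\lfloor c/K\rfloor$ and for large $c$, the mean detour can therefore be $\Omega(c^{1/4})$. At $N\ge c^2$ it is $O(1)$ in every equilibrium.

## V. Conclusions

Do selfish players build good backup routes? With symmetric requirements and equally weighted routes, they do once the network is large relative to the link price. Shortest paths may remain long, but for $N\ge c^2$ survivability adds only a bounded number of hops on average. Such networks also contain a player that can serve as a transit point with bounded mean loss. Both conclusions hold in every equilibrium, and neither requires major players or monetary transfers.

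Three questions remain open. First, for $\sqrt c\le N\le c/K$ we have placed the worst mean detour between the orders $c^{3/4}/\sqrt N$ and $(c^2/N)^{1/3}$, and we have not closed this gap. Second, for $c\ll N\ll c^2$ our lower bound for the root concerns saturated networks, and the possibility of removing links may lead to a better upper bound. Third, Lemma 4 relies on the two routes having equal weight, so the case of rare failures ($\delta<1$ in [1]) is not covered.

## Appendix: Preliminaries

The arguments below are standard for minimum-cost flows [15], [16], and are included for completeness.

A *flow* is an antisymmetric function on the directed links with values in $\{-1,0,1\}$. Its cost $|f|$ is the number of links on which it is nonzero. By path decomposition, $\ell_z(u,v)$ is the least cost of a flow with net supply $\mathbf 1_u+\mathbf 1_v-2\cdot\mathbf 1_z$. We call this a flow *for* $(u,v)$.

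Suppose that $f,f'$ are flows, and that $\pi$ is the unit flow along a simple path on whose directed links $f'-f$ is positive. On each of these links, $f+\pi$ and $f'-\pi$ lie between $f$ and $f'$ and have the same sum. They are therefore flows, and convexity of the absolute value gives
$$|f+\pi|+|f'-\pi|\le|f|+|f'|.\tag{10}$$

*Proof of Lemma 4.*

a) Both forms are rearrangements of
$$\ell_z(a,u)+\ell_z(a,v)\le\ell_z(a,a)+\ell_z(u,v).\tag{11}$$
This is trivial if $u=a$. Otherwise, take optimal flows $f$ for $(a,a)$ and $f'$ for $(u,v)$. In $f'-f$, the node $u$ has positive net supply and only $a$ has negative net supply. So there is a path $\pi$ from $u$ to $a$ on which $f'-f$ is positive. Then $f+\pi$ is a flow for $(a,u)$ and $f'-\pi$ is a flow for $(a,v)$. Apply (10).

b) Replace $(a,u,v)$ by $(u,v,z)$ in (11). This gives $\ell_z(u,v)+d(u,z)\le D(u,z)+d(v,z)$.

c) Let $H$ be the union of the four paths that attain $\ell_y(u,v)$ and $D(y,z)$. Consider a node set $U$ that does not contain $z$. If $y\in U$, at least two links of $H$ leave $U$. Otherwise, the number of links leaving $U$ is at least the number of the sources $u,v$ in $U$, counted with multiplicity. By the max-flow min-cut theorem, $H$ carries a flow for $(u,v)$. Its cost is at most the number of links of $H$.

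d) Let $f$ be the unit flow along the given shortest path from $a$ to $z$, and let $f'$ be an optimal flow for $(a,u)$. There is a simple path $\pi$ from $u$ to $z$, possibly trivial, on which $f'-f$ is positive. Since $f'-\pi$ is a unit flow from $a$ to $z$, its cost is at least $|f|$. By (10), $f+\pi$ is an optimal flow for $(a,u)$.

Neither $f$ nor $\pi$ steps from $v$ to $u$. We may therefore add one unit from $v$ to $u$, which gives a flow for $(a,v)$. Hence $\ell_z(a,v)\le\ell_z(a,u)+1$.

e) By (b), $\ell_z(a,b)\le D(a,z)-d(a,b)$. The part of the given path from $b$ to $z$ is a shortest path that avoids the links between $a$ and $b$. Applying (d) to those links in turn gives $g_z(b,a)\le d(a,b)$. Thus $D(b,z)=\ell_z(a,b)+g_z(b,a)\le D(a,z)$.

f) A simple path from $u$ can use the new link $uv$ only as its first link. A pair of routes that uses this link therefore has total length at least $1+\ell_z(u,v)$. Conversely, adding the link to an optimal flow for $(u,v)$ gives a flow for $(u,u)$ of that cost. The new value of $D(u,z)$ is thus $\min\{D(u,z),\,1+\ell_z(u,v)\}$. ∎
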